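# Identifying Anomalous Vertices in Time Series of Graphs: Model-Free Error Control at the Information Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of naming the vertices responsible for a change in a time series of graphs. An anomalous vertex also alters the edges of its neighbors, and we show that this rules out useful control of the false discovery rate in the absence of a model. A small relaxation removes the obstruction. We give a polynomial-time procedure that controls the false discovery rate at level $\alpha$, apart from at most $\gamma$ false reports per anomalous vertex. The guarantee holds in finite samples, for arbitrary edge probabilities and adversarial anomalous edges. We then determine which vertex anomalies are detectable. Suppose that $k=o(n)$ of the $n$ vertices of a random dot product graph move by comparable amounts. There is a sharp threshold where a Jensen–Shannon information, explicit in the time span, equals $\log(n/k)$. Above it, the model-free procedure finds almost all anomalous vertices, at every sparsity. Below it, there are models in which even an oracle finds almost none.

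## 1 Introduction

Let $\mathbf A^{(1)},\dots,\mathbf A^{(M)}$ be graphs on a common vertex set, and suppose that an unknown set $S$ of vertices changes its behavior at time $M$. Chen et al. (2020) distinguish two tasks: deciding whether the last graph is anomalous (GraphAD), and naming the anomalous vertices (VertexAD). They approach VertexAD by joint spectral embedding and the procedure of Benjamini and Hochberg (1995), and assess it empirically. They leave open a theory of which vertex anomalies are detectable, and they ask for other ways to control false positives. We address both questions.

The main difficulty is that an edge has two endpoints. When one vertex changes, the rows of its neighbors change too, so a test of whether a row is unchanged can reject at innocent vertices.

Existing work falls into three groups. Scan statistics look for local excess activity (Priebe et al., 2005; Wang et al., 2014). Two-sample tests decide whether anything has changed (Tang et al., 2017; Gangrade et al., 2019). Vertex-level theory, which is closest to this paper, works inside a low-rank model. Zheng (2025) obtains asymptotic chi-squared tests for shifted vertices when degrees are at least logarithmic. Zhu (2026) recovers the anomalous set in autoregressive networks when degrees exceed $\sqrt n\log n$, displacements exceed a sufficiently large multiple of the embedding error, and interference is controlled. To our knowledge, no earlier result gives a model-free finite-sample guarantee for VertexAD, or identifies its sharp threshold.

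We prove the following.

1. A polynomial-time procedure controls the false discovery rate (FDR), up to $\gamma|S|$ false reports, with no model for the edge probabilities (Theorem 1). This allowance cannot be removed, and we determine its smallest possible order in sparse graphs (Proposition 2).
2. The same procedure finds almost every regular anomaly whose information $J_i$ exceeds $(1+\eta)\log(n/k)$ (Theorem 3). The degree may diverge arbitrarily slowly, the time span is arbitrary, and the kernel may have infinite rank.
3. At $(1-\eta)\log(n/k)$ every procedure can be made to fail, even one that knows the model (Theorem 4). Thus dropping the model costs nothing to first order.

Several ingredients are borrowed. Conditioning on pooled counts goes back to McNemar (1947). We extend the e-BH procedure of Wang and Ramdas (2022), which Toyoda and Uematsu (2024) apply to the edges of a network. Our semidefinite program resembles those used in robust mean estimation (Cheng et al., 2019), and our partition is a spectral form of weak regularity (Frieze and Kannan, 1999). The generalized Jensen–Shannon divergence is the optimal exponent in Gutman (1989), and the level $\log(n/k)$ is familiar from sparse sequences (Abraham et al., 2024). Benson and Kleinberg (2018) study a related planted vertex cover problem. The contributions here are the error criterion, a spectral certificate that enforces it, and the proof that certification loses no power.

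Section 2 sets up the problem and Section 3 describes the procedure. Section 4 states the results, and Section 5 discusses their limits. All proofs are in Appendix A.

## 2 Setup

### 2.1 Notation and Preliminaries

Graphs are undirected and without loops, on $V=[n]$, and $M\ge2$. Write
$$\mathbf B=\mathbf A^{(M)},\qquad \pi_{ij}=\frac1M\sum_{t=1}^M\mathbf A^{(t)}_{ij}.$$
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli laws. We set $0/0=0$. The accuracy of a reported set $\widehat S$ is measured by
$$\mathrm{sim}(\widehat S,S)=|\widehat S\cap S|\,/\,|\widehat S\cup S|.$$

In a *random dot product graph* (RDPG) with latent positions $X_i\in\mathbb R^d$ and sparsity factor $\rho\in(0,1]$, edges are independent with probabilities $\rho X_i^\top X_j$.

### 2.2 Models for Time Series of Graphs

Our error guarantee uses only the following structure.

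**Definition 1** (*Explanation*). A fixed set $S\subseteq V$ *explains* the time series if:

1. for each pair $\{i,j\}$ disjoint from $S$, the sequence $(\mathbf A^{(t)}_{ij})_{t\le M}$ is exchangeable; and
2. these sequences are independent of one another and, jointly, of the entries of $\mathbf A^{(1)}$ at pairs that meet $S$.

Every pair may have its own law. After time 1, the edges at $S$ may be chosen by an adversary who sees everything. Latent variables are handled by conditioning on them. When $M=2$, every stationary binary sequence satisfies condition 1, so autoregressive edges are included.

**Definition 2** (*Validity*). Let $\alpha\in(0,1)$ and $\gamma\in[0,1]$. A procedure is *$(\alpha,\gamma)$-valid* if, for every law of the time series and every $S$ that explains it,
$$\mathbb E\,\frac{\big(|\widehat S\setminus S|-\gamma|S|\big)_+}{|\widehat S|}\le\alpha .$$

For $\gamma=0$ this is FDR control. In general it implies
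$$\mathbb E\big[\,|\widehat S\setminus S|\,/\,|\widehat S\cup S|\,\big]\le\alpha+\gamma. \tag{1}$$

To study power we use the *independent-edge model*. All entries are independent, with symmetric mean matrix $\mathbf P$ at times $t<M$ and $\mathbf Q$ at time $M$, and $\mathbf Q=\mathbf P$ on pairs disjoint from $S$. Put $k=|S|$ and $\ell=\log(n/k)$. The *information* of a vertex $i\in S$ is
$$J_i=\sum_{j\notin S}\Big[(M-1)\,\mathrm{kl}(\mathbf P_{ij}\,\|\,\bar{\mathbf P}_{ij})+\mathrm{kl}(\mathbf Q_{ij}\,\|\,\bar{\mathbf P}_{ij})\Big],\qquad \bar{\mathbf P}=\frac{(M-1)\mathbf P+\mathbf Q}{M}. \tag{2}$$

## 3 Methodology

For a pair disjoint from $S$, the variable $\mathbf B_{ij}$ is Bernoulli$(\pi_{ij})$ given $\pi_{ij}$. A *bet* $\lambda\in\mathbb R^n$ for vertex $i$ proposes a change in log-odds for each of its pairs. It earns
$$Z_{ij}(\lambda)=\lambda_j\mathbf B_{ij}-\log\big(1-\pi_{ij}+\pi_{ij}e^{\lambda_j}\big)\ \le\ \lambda_j(\mathbf B_{ij}-\pi_{ij}) \tag{3}$$
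on the pair $\{i,j\}$, where the inequality is Jensen's.

The procedure has two steps. The first uses an embedding to build a weighted set $\Lambda_i$ of bets for each vertex.

**Algorithm 1** (Bets from an embedding). For each integer $r\ge2$, split $V$ into $r$ folds by residue modulo $r$. For each fold $F$, with $U=V\setminus F$:

1. Let $\widehat D$ be one plus the average degree of $\mathbf A^{(1)}$ restricted to $U$. In that subgraph, delete all edges at vertices of degree greater than $r\widehat D$.
2. Let $(\mu_s,v_s)_{s\le r}$ be the eigenpairs of largest modulus of the result, with $\|v_s\|=1$. Embed $j\in U$ as $(\sqrt n\,\mu_sv_s(j)/\widehat D)_{s\le r}$.
3. Clip each coordinate to $[-r,r]$ and round it to a multiple of $1/r$. Vertices with equal images form a *cell*. There are at most $K_r=(2r^2+1)^r$ cells.
4. For each integer $H\ge1$, take all $\lambda$ that vanish on $F$, are constant on cells, and have values in $\widehat D^{-1/2}\{-H,\dots,H\}$. Give each the weight
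$$\nu(\lambda)=\big[r(r-1)H(H+1)(2H+1)^{K_r}\big]^{-1}.$$
If this weight is at least $1/n$, add the bet to $\Lambda_i$ for every $i\in F$.

Repeated vectors count as separate bets. The weights in $\Lambda_i$ sum to at most one, so $|\Lambda_i|\le n$.

The second step selects vertices with large earnings, subject to a certificate that no small set of neighbors accounts for the earnings of many of them.

**Algorithm 2** (Certified selection at levels $\alpha$ and $\gamma>0$). For each $R\in[n]$:

1. Compute the margins
$$m_{i\lambda}=\sum_jZ_{ij}(\lambda)+\log\nu(\lambda)-\log\frac n{\alpha R},\qquad i\in V,\ \lambda\in\Lambda_i .$$
For each $(i,\lambda)$ with $m_{i\lambda}>0$, form the vector $w_{i\lambda}=\big(\lambda_j(\mathbf B_{ij}-\pi_{ij})/m_{i\lambda}\big)_{j\in V}$.
2. Choose weights $a_{i\lambda}\ge0$ on these pairs, and write $a_i=\sum_\lambda a_{i\lambda}$. Maximize $\sum_ia_i$ subject to
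$$a_i\le1\ \text{ for all } i,\qquad \sum_{i,\lambda}a_{i\lambda}\,w_{i\lambda}w_{i\lambda}^\top\preceq\frac\gamma2\,\mathbf I. \tag{4}$$
3. Set $\widehat S_R=\{i:a_i\ge1/2\}$.

Output $\widehat S=\widehat S_{\widehat R}$, where $\widehat R$ is the largest $R$ with $|\widehat S_R|\ge R$. If there is no such $R$, output $\emptyset$.

This requires $n$ semidefinite programs of polynomial size. Any feasible solution within $1/n$ of the optimum suffices for our results.

## 4 Theory

**Theorem 1.** *For all $n$ and $M$, Algorithm 2 is $(\alpha,\gamma)$-valid. If $|S|<1/\gamma$, its ordinary FDR is at most $\alpha$.*

The proof splits the false reports into two kinds. Those caused by chance have FDR at most $\alpha$. Those caused by edges to $S$ never number more than $\gamma|S|$. The next result shows that the second kind is unavoidable.

**Proposition 2.** *Consider an $(\alpha,\gamma)$-valid procedure and an independent-edge model.*

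*(a) If $\gamma=0$ and no pair inside $S$ changes, then $\mathbb P(\widehat S\ne\emptyset)\le2\alpha$. This includes a single anomalous vertex, however large its change.*

*(b) If $k\ge1$ and all edge probabilities are at most $\rho$, then*
$$\mathbb E\,\mathrm{sim}(\widehat S,S)\le\alpha+\gamma Mn\rho+kM\rho .$$

### 4.1 Detectability Analysis

We now let $n\to\infty$ in the independent-edge model. All parameters except the fixed constant $\kappa>0$ may depend on $n$. Write $D=n\rho$.

**Assumption 1.** We have $1\le k=o(n)$, and all entries of $\mathbf P$ and $\mathbf Q$ lie in $[\kappa\rho,(1-\kappa)\rho]$.

For $i\in S$, let $\delta_i=\max_{j\notin S}|\mathbf Q_{ij}-\mathbf P_{ij}|/\rho$ be the size of its change. Define its baseline row $p_i$ and its direction of change $h_i$ by
$$p_i(j)=\frac{\mathbf P_{ij}}\rho,\qquad h_i(j)=\frac{\mathbf Q_{ij}-\mathbf P_{ij}}{\rho\delta_i}\,\mathbb 1\{j\notin S\}.$$

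**Definition 3** (*Regular anomalies*). A sequence of sets $S^*\subseteq S$ is *regular* if the following hold.

- **(R1)** The change is spread out: $\|h_i\|^2\ge cn$ for $i\in S^*$, with $c>0$ fixed.
- **(R2)** It is not swamped by other anomalies: $\max_{j\in S}|\mathbf Q_{ij}-\mathbf P_{ij}|\le\rho\delta_i\,n/(k\ell)$ for $i\in S^*$.
- **(R3)** It respects the geometry of the graph. For each $\xi>0$ there is $C_\xi$ such that, for large $n$ and all but $\xi k$ of the $i\in S^*$, each $v\in\{p_i,h_i\}$ satisfies $\|v-\mathbf Pu/D\|\le\xi\sqrt n$ for some $u$ with $\|u\|\le C_\xi\sqrt n$.

Consider an RDPG with $\mathbf P=\rho\mathbf X\mathbf X^\top$ and $\mathbf X^\top\mathbf X\succeq cn\mathbf I$, in which the vertices of $S$ move to new positions. Then $\delta_i$ is comparable to the displacement of $i$, and (R1) holds. So does (R3), because $\mathbf Xx=\mathbf Pu/D$ for $u=n\mathbf X(\mathbf X^\top\mathbf X)^{-1}x$. Condition (R2) holds if the displacements are comparable. It also holds for all vertices with $J_i\ge\ell$ if $k=o(n/\sqrt{D\ell})$.

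Some condition like (R3) is necessary. If the changes $\mathbf Q_{ij}-\mathbf P_{ij}$ have independent random signs, the averaged law of the data is exactly that of a series with no anomaly, however large $J_i$ is.

**Theorem 3.** *Suppose Assumption 1 holds, $\log(1/\alpha)=o(\ell)$ and $\gamma\ell\to\infty$. Fix $\eta>0$. If $S^*$ is regular and $J_i\ge(1+\eta)\ell$ for all $i\in S^*$, then Algorithm 2 satisfies*
$$\mathbb E\,|S^*\setminus\widehat S|\le(2\alpha+o(1))\,k .$$
*In particular, if $\alpha,\gamma\to0$ and $|S^*|/k\to1$, then $\mathbb E\,\mathrm{sim}(\widehat S,S)\to1$.*

The procedure is not told the rank, the kernel or the sparsity, and it does not use $k$.

For the converse we hide the anomalous vertices among normal ones with the same time-averaged position. Let $k\to\infty$ with $k=o(n)$. Fix positions $\bar X_1,\dots,\bar X_n\in\mathbb R^d$, a set $V_0\subseteq V$ with $\log(n/|V_0|)=o(\ell)$, and displacements $(\Delta_i)_{i\in V_0}$. Each $i\in V_0$ joins $S$ independently with probability $k/|V_0|$, so $k$ is now the expected size of $S$. The graphs are RDPGs in which a vertex $i\notin S$ stays at $\bar X_i$, while a vertex $i\in S$ has position
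$$\bar X_i-\Delta_i/M\ \text{ before time } M,\qquad \bar X_i+(1-1/M)\Delta_i\ \text{ at time }M .$$
Assume that all inner products that can occur lie in $[\kappa,1-\kappa]$, and that $\sum_i\bar X_i\bar X_i^\top\succeq\kappa n\mathbf I$. Let $J_i^\circ$ be the value of (2) when $S=\{i\}$.

**Theorem 4.** *In this model, fix $\eta>0$.*

*(a) If $J_i^\circ\le(1-\eta)\ell$ on $V_0$, then $\mathbb E\,\mathrm{sim}(\widehat S,S)\to0$ for every procedure, even one that knows everything except $S$.*

*(b) If $J_i^\circ\ge(1+\eta)\ell$ on $V_0$ and the $\|\Delta_i\|$ are within a constant factor of one another, then Algorithm 2 with $\alpha=\gamma=\ell^{-1/2}$ has $\mathbb E\,\mathrm{sim}(\widehat S,S)\to1$.*

**Remark 1** (*The allowance*). Let $M$ be fixed and $D\asymp\ell$, the sparsest regime in which the threshold can be crossed. Theorem 3 permits any $\gamma\gg1/\ell$. By Proposition 2(b), every valid procedure with $\gamma\ll1/\ell$ has expected similarity at most $\alpha+o(1)$. The order $1/\ell$ is therefore sharp.

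**Remark 2** (*The time span*). Each summand of (2) equals $\min_z\{(M-1)\mathrm{kl}(p\|z)+\mathrm{kl}(q\|z)\}$, where $p=\mathbf P_{ij}$ and $q=\mathbf Q_{ij}$. It increases with $M$ to $\mathrm{kl}(q\|p)$. For small changes it is asymptotic to
$$\Big(1-\frac1M\Big)\frac{(q-p)^2}{2p(1-p)},$$
so an unlimited history is worth exactly twice a span of two.

**Example 1.** Take two equal blocks, with edge probabilities $3\log n/n$ within blocks and $\log n/n$ between them. Let $k=n^{1-\beta}$ vertices switch blocks, which leaves their expected degrees asymptotically unchanged. Then $J_i/\log n\to c_M$, where
$$c_M=\frac12\sum_{(x,y)\in\{(3,1),(1,3)\}}\Big[(M-1)x\log\frac xz+y\log\frac yz\Big],\qquad z=\frac{(M-1)x+y}M .$$
Algorithm 2 succeeds when $\beta<c_M$. When $\beta>c_M$, adding $n/\log n$ normal vertices of suitable mixed membership defeats every procedure. The two spans compared by Chen et al. (2020) give $c_2\approx0.52$ and $c_{12}\approx0.99$, while $c_\infty=\log3\approx1.10$.

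**Example 2.** Let $\mathbf P_{ij}=\rho W(X_i,X_j)$ for i.i.d. positions and any fixed symmetric measurable $W$ with values in $[\kappa,1-\kappa]$. Redraw the positions of $k\to\infty$ vertices, with $k=o(n)$ and $D\asymp\ell$. Vertices with $J_i\ge\ell$ satisfy (R1) and (R2). For almost every $x$, the function $W(x,\cdot)$ is orthogonal to the null space of the integral operator of $W$, so it lies in the closure of the range. The law of large numbers then gives (R3), for each $\xi$, outside events of arbitrarily small probability. This is all the proof uses, so Theorem 3 needs neither finite rank nor smoothness.

## 5 Discussion

### 5.1 Limitations and Extensions

The guarantee extends to normal drift. Suppose that in the independent-edge model the log-odds of each normal pair may change by at most $\tau$ at time $M$. In (3), replace the logarithm by its maximum over all tilts of $\pi_{ij}$ by at most $\tau$ in log-odds. The inequality in (3) persists and $e^{Z_{ij}}$ has conditional mean at most one, so the proof of Theorem 1 is unchanged. We have not determined the sharp threshold in that setting.

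Our threshold concerns finding almost all of $k=o(n)$ anomalies. We do not treat exact recovery, a constant fraction of anomalies, or vertices that violate (R2). The best order of $\gamma$ in dense graphs is also open. Algorithm 1 is designed for asymptotic generality and has very large constants, and we report no experiments. In the independent-edge model, Theorem 1 remains true for bets built from any joint embedding of the graphs with vertex $i$ removed, which is what we would use in practice.

### 5.2 Conclusion

Anomalous vertices can shift blame to their neighbors, so ordinary FDR control requires a model. A vanishing allowance for such blame makes finite-sample control possible without one. The resulting procedure attains the threshold $J_i=\log(n/k)$, which also limits an oracle.

## References

Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. *Ann. Statist.* 52.

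Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. *J. R. Stat. Soc. B* 57.

Benson, A. and Kleinberg, J. (2018). Found graph data and planted vertex covers. *NeurIPS*.

Chen, G., Arroyo, J., Athreya, A., Cape, J., Vogelstein, J., Park, Y., White, C., Larson, J., Yang, W. and Priebe, C. (2020). Multiple network embedding for anomaly detection in time series of graphs. arXiv:2008.10055.

Cheng, Y., Diakonikolas, I. and Ge, R. (2019). High-dimensional robust mean estimation in nearly-linear time. *SODA*.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* 19.

Gangrade, A., Venkatesh, P., Nazer, B. and Saligrama, V. (2019). Testing changes in communities for the stochastic block model. arXiv:1812.00769.

Gutman, M. (1989). Asymptotically optimal classification for multiple tests with empirically observed statistics. *IEEE Trans. Inform. Theory* 35.

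Le, C., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures Algorithms* 51.

McNemar, Q. (1947). Note on the sampling error of the difference between correlated proportions or percentages. *Psychometrika* 12.

Priebe, C., Conroy, J., Marchette, D. and Park, Y. (2005). Scan statistics on Enron graphs. *Comput. Math. Organ. Theory* 11.

Tang, M., Athreya, A., Sussman, D., Lyzinski, V., Park, Y. and Priebe, C. (2017). A semiparametric two-sample hypothesis testing problem for random graphs. *J. Comput. Graph. Statist.* 26.

Toyoda, M. and Uematsu, Y. (2024). Robust reproducible network exploration. arXiv:2405.17117.

Wang, H., Tang, M., Park, Y. and Priebe, C. (2014). Locality statistics for anomaly detection in time series of graphs. *IEEE Trans. Signal Process.* 62.

Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *J. R. Stat. Soc. B* 84.

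Zheng, R. (2025). Detection and estimation of vertex-wise latent position shifts across networks. arXiv:2502.01947.

Zhu, X. (2026). Anomaly detection in autoregressive networks. arXiv:2608.15047.

## Appendix A: Proof

### Proof of Theorem 1

For $i\notin S$ define the unobserved quantity
$$E_i=\sum_{\lambda\in\Lambda_i}\nu(\lambda)\exp\Big(\sum_{j\notin S}Z_{ij}(\lambda)\Big).$$
The bets in $\Lambda_i$ depend only on entries of $\mathbf A^{(1)}$ at pairs not containing $i$. Condition on those entries and on $(\pi_{ij})_{j\notin S}$. By Definition 1, the variables $(\mathbf B_{ij})_{j\notin S}$ are then independent Bernoulli$(\pi_{ij})$. Hence $\mathbb EE_i\le1$, and $\bar E=n^{-1}\sum_{i\notin S}E_i$ has mean at most one.

Fix $R$ and let $L_R=\{i\notin S:E_i\ge n/(\alpha R)\}$. Then
$$|L_R|\le\alpha R\bar E. \tag{5}$$
Suppose $i\notin S\cup L_R$ and $m_{i\lambda}>0$. Since $E_i<n/(\alpha R)$, the definition of the margin gives $\sum_{j\in S}Z_{ij}(\lambda)>m_{i\lambda}$. By (3), $w_{i\lambda}^\top\mathbf 1_S>1$. Evaluating (4) at the vector $\mathbf 1_S$ yields
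$$\sum_{i\notin S\cup L_R}a_i\le\sum_{i,\lambda}a_{i\lambda}(w_{i\lambda}^\top\mathbf 1_S)^2\le\frac\gamma2|S|. \tag{6}$$
So $\widehat S_R$ contains at most $\gamma|S|$ vertices outside $S\cup L_R$.

If $\widehat S\neq\emptyset$, then $|\widehat S|\ge\widehat R$, and (5) gives
$$\frac{(|\widehat S\setminus S|-\gamma|S|)_+}{|\widehat S|}\le\frac{|L_{\widehat R}|}{\widehat R}\le\alpha\bar E .$$
Taking expectations proves validity. If $\gamma|S|<1$, then $\widehat S\setminus S\subseteq L_{\widehat R}$, which proves the FDR bound. ∎

### Proof of Proposition 2

(a) Both $S$ and $V\setminus S$ explain the series. The two false discovery proportions add up to $\mathbb 1\{\widehat S\ne\emptyset\}$, and each has mean at most $\alpha$.

(b) Let $S'=\{j:\pi_{ij}>0\text{ for some }i\in S\}$, and condition on all the $\pi_{ij}$. The pairs remain independent. A pair disjoint from $S'$ is either disjoint from $S$ or has no edge at any time, so its sequence is exchangeable. Thus $S'$ explains the conditional law, and validity applies to it. Moreover,
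$$|\widehat S\cap S|\le\big(|\widehat S\setminus S'|-\gamma|S'|\big)_++\gamma|S'|+|S\cap S'| .$$
Divide by $|\widehat S\cup S|\ge\max(|\widehat S|,k)$, and use $\mathbb E|S'|\le kMn\rho$ and $\mathbb E|S\cap S'|\le k^2M\rho$. ∎

### Three lemmas

We use two results from Le et al. (2017).

**(F1)** (their Theorem 1.1). Let $\mathbf A$ be an independent-edge graph on $N$ vertices, and let $d_0=N\max_{ij}\mathbb E\mathbf A_{ij}$. With probability at least $1-1/N$, the following holds. If $\mathbf A'$ is obtained by deleting edges at any set of at most $10N/d_0$ vertices, and has maximum degree $d'$, then $\|\mathbf A'-\mathbb E\mathbf A\|\le C(\sqrt{d_0}+\sqrt{d'})$.

**(F2)** (Grothendieck–Pietsch factorization, their Section 3). For vectors $y_1,\dots,y_m$ and $\xi>0$, some $(1-\xi)m$ or more of them form a matrix of operator norm at most $2(\xi m)^{-1/2}\max_{\epsilon\in\{\pm1\}^m}\|\sum_i\epsilon_iy_i\|$.

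Below, constants never depend on $n$, $M$ or the vertex.

**Lemma 5.** *Consider one pair with mean $p$ before time $M$ and mean $q$ at time $M$, both in $[\kappa\rho,(1-\kappa)\rho]$. Let $\mathcal J$ be its summand in (2), and put*
$$\lambda^*=\operatorname{logit}q-\operatorname{logit}p,\qquad g(\lambda)=\mathbb E\big[\lambda B-\log(1-\pi+\pi e^\lambda)\big].$$
*Then $g$ is concave, $g(0)=g'(\lambda^*)=0$, and $-g''\asymp\rho$ on bounded intervals. Also,*
$$g(\lambda^*)\asymp\mathcal J\asymp(q-p)^2/\rho,\qquad 0\le\mathcal J-g(\lambda^*)\le C(q-p)^4/\rho^2 .$$

*Proof.* Let $\pi^\lambda=\pi e^\lambda/(1-\pi+\pi e^\lambda)$. Counting arrangements shows that $\mathbb P(B=1\mid\pi)=\pi^{\lambda^*}$. Hence $g'(\lambda)=\mathbb E[\pi^{\lambda^*}-\pi^\lambda]$ and $-g''(\lambda)=\mathbb E[\pi^\lambda(1-\pi^\lambda)]$. For bounded $\lambda$, the latter is comparable to
$$\mathbb E[\pi(1-\pi)]=M^{-2}\sum_{s\ne t}\mathbb E[A^{(s)}(1-A^{(t)})]\asymp\rho .$$
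Since $|\lambda^*|\asymp|q-p|/\rho$, we get $g(\lambda^*)\asymp(q-p)^2/\rho$. The same order for $\mathcal J$ follows from $\mathrm{kl}(x\|z)\asymp(x-z)^2/\rho$.

Let $\bar p=((M-1)p+q)/M$. Then $\mathcal J$ is the divergence of the law of the sequence from Bernoulli$(\bar p)^{\otimes M}$, and $g(\lambda^*)=\mathbb E\,\mathrm{kl}(\pi^{\lambda^*}\|\pi)$. Given $\pi$ and $B$, the earlier entries are uniformly arranged under both laws. By the chain rule, $\mathcal J-g(\lambda^*)$ is the divergence of the count $M\pi$ from Binomial$(M,\bar p)$.

Put $\zeta_t=(\mathbb EA^{(t)}-\bar p)/\sqrt{\bar p(1-\bar p)}$. Then $\sum_t\zeta_t=0$ and $\sigma:=\sum_t\zeta_t^2\le C(q-p)^2/\rho\le C$. The likelihood ratio of the sequence is $\prod_t(1+\zeta_t\chi_t)$, where the $\chi_t$ are the standardized entries. Symmetrizing over $t$ gives the likelihood ratio of the count. With $e_m$ the elementary symmetric polynomials, its chi-squared divergence is
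$$\sum_{m\ge2}\frac{e_m(\zeta)^2}{\binom Mm}\le\sum_{m\ge2}e_m(\zeta_1^2,\dots,\zeta_M^2)\le e^\sigma-1-\sigma\le C\sigma^2 .$$
This bounds the Kullback–Leibler divergence. ∎

**Lemma 6.** *Suppose Assumption 1 holds and $D\to\infty$. Fix $r\ge6/\kappa$ and a fold $F$ of Algorithm 1. Let $\mathbf C$ be the orthogonal projection of $\mathbb R^U$ onto the vectors that are constant on cells. With probability tending to one,*
$$\kappa D/3\le\widehat D\le2D,\qquad\|(\mathbf I-\mathbf C)\mathbf P_{UU}\|\le4D/\sqrt r .$$

*Proof.* The bounds on $\widehat D$ follow from concentration of the number of edges. Every trimmed vertex then has degree above $2D$, an event of probability at most $e^{-D/3}$. By Markov's inequality, at most $10|U|/D$ vertices are trimmed, with probability tending to one. So (F1) shows that the trimmed matrix satisfies $\|\mathbf A'-\mathbf P_{UU}\|=o(D)$.

Since $\|\mathbf P_{UU}\|_F\le D$, Weyl's inequality gives
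$$\Big\|\mathbf A'-\sum_{s\le r}\mu_sv_sv_s^\top\Big\|\le D/\sqrt r+o(D).$$
For $s\le r$ we have $\|\mu_sv_s-\mathbf P_{UU}v_s\|=o(D)$ and $\|\mathbf P_{UU}v_s\|_\infty\le D/\sqrt n$. Thus $\sqrt n\mu_sv_s/\widehat D$ is within $o(\sqrt n)$ of a vector with entries at most $3/\kappa\le r$ in modulus. Clipping moves it by $o(\sqrt n)$, and rounding by at most $\sqrt n/r$. Therefore $\|(\mathbf I-\mathbf C)\mu_sv_s\|\le(2/r+o(1))D$. The $v_s$ are orthonormal, so these $r$ terms contribute at most $(2/\sqrt r+o(1))D$ to the operator norm. Adding the bounds proves the claim. ∎

**Lemma 7.** *Let $y_1,\dots,y_m\in\mathbb R^n$, with $m\le n$, have independent centered entries of variance at most $\sigma^2$. For each $\xi>0$, some $(1-\xi)m$ or more of them form a matrix whose operator norm has expectation at most $6\sigma\sqrt{n/\xi}$.*

*Proof.* We have $\max_\epsilon\|\sum_i\epsilon_iy_i\|=\sup_{\|v\|\le1}\sum_i|y_i^\top v|$, and $\mathbb E|y_i^\top v|\le\sigma$. By symmetrization and the contraction principle, with independent random signs $\epsilon_i$, the expected supremum is at most
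$$m\sigma+2\,\mathbb E\Big\|\sum_i\epsilon_iy_i\Big\|\le3\sigma\sqrt{mn}.$$
Now apply (F2). ∎

### Proof of Theorem 3

Assume $\eta\le1$, and fix a small $\xi>0$. If $|S^*|\le10\xi k$, at most $10\xi k$ vertices are missed. So assume $|S^*|>10\xi k$, and put $R_0=\lceil|S^*|/2\rceil$. For $R\ge R_0$,
$$\log\frac n{\alpha R}\le\ell+o(\ell). \tag{7}$$
In Steps 1–3, the constants $c_0,c_1,C,L$ do not depend on $\xi$ or $r$.

**Step 1: an ideal bet.** Fix $i\in S^*$. Let $\lambda^*_j$ and $g_j$ be the quantities of Lemma 5 for the pair $\{i,j\}$ when $j\notin S$, and set $\lambda_j^*=0$ for $j\in S$. Put $\widetilde J_i=\sum_{j\notin S}g_j(\lambda^*_j)$. Lemma 5 and (R1) give
$$\widetilde J_i\ge c_0D\delta_i^2,\qquad J_i\le CD\delta_i^2,\qquad J_i-\widetilde J_i\le C(D\delta_i^2)^2/n .$$
In particular $D\ge D\delta_i^2\gtrsim\ell\to\infty$. With $L=4/c_0$, define
$$s_i=\min\big\{1,\sqrt{L\ell/(D\delta_i^2)}\big\},\qquad b_i=s_i\delta_i,\qquad G_i=b_i\delta_iD .$$
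Then $b_i^2D\asymp\ell$ and $G_i\gtrsim\ell$.

If $s_i=1$, then $G_i\le L\ell$ and $\widetilde J_i\ge(1+\eta)\ell-o(1)$. If $s_i<1$, then $G_i>L\ell$ and $s_i\widetilde J_i\ge c_0G_i$. In both cases, concavity gives a constant $c_1>0$ such that
$$\sum_{j\notin S}g_j(s_i\lambda_j^*)\ge s_i\widetilde J_i\ge(1+\eta/2)\ell+2c_1G_i. \tag{8}$$

**Step 2: a nearby bet belongs to $\Lambda_i$.** Discard the at most $\xi k$ exceptions to (R3). Fix $r\ge\max(6/\kappa,1/\xi)$ with $6C_\xi/\sqrt r\le\xi$. Let $F$ be the fold containing $i$. Condition on $\mathbf A^{(1)}$ restricted to $U$, and work on the event of Lemma 6. Since $\|\mathbf P_{UF}\|\le D\sqrt{2/r}$, condition (R3) and Lemma 6 give
$$\|(\mathbf I-\mathbf C)v_U\|\le2\xi\sqrt n\qquad\text{for }v\in\{p_i,h_i\}. \tag{9}$$

We can write $\lambda_j^*=\delta_i\Phi(p_i(j),h_i(j))$, where
$$\Phi(x,y)=\int_0^1\frac{y\,dt}{(x+t\delta_iy)\,(1-\rho(x+t\delta_iy))}.$$
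The function $\Phi$ is bounded and Lipschitz, with constants depending only on $\kappa$, on the convex set where $|y|\le1$ and $x,\,x+\delta_iy\in[\kappa,1-\kappa]$.

On each cell, evaluate $b_i\Phi$ at the cell averages of $p_i$ and $h_i$, and round to the grid $\widehat D^{-1/2}\mathbb Z$. Put zero on $F$, and call the resulting vector $\lambda$. The grid step is $O(b_i/\sqrt\ell)$ and $|F|\le2\xi n$. So (9) yields, for large $n$,
$$\|\lambda\|_\infty\le Cb_i,\qquad\|\lambda-s_i\lambda^*\|_1\le C\xi b_in. \tag{10}$$
This bet needs only $H=O(\sqrt\ell)$. Hence $\log(1/\nu(\lambda))=O(K_r\log\ell)=o(\ell)$, and $\lambda\in\Lambda_i$.

**Step 3: the margin is large.** Under our conditioning, the sequences of the pairs in $F\times U$ are independent and retain their laws. For $j\notin S$, Lemma 5 gives $|g_j'|\le C\rho\delta_i$ on the relevant range. By (10), replacing $s_i\lambda^*$ by $\lambda$ lowers the left side of (8) by at most $C\xi G_i$.

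For $j\in S$, we have $|\mathbb EZ_{ij}(\lambda)|\le Cb_i|\mathbf Q_{ij}-\mathbf P_{ij}|+Cb_i^2\rho$. By (R2), these terms sum to at most
$$CG_i/\ell+Cb_i^2Dk/n=o(G_i).$$
Finally, $|Z_{ij}(\lambda)|\le Cb_i(\mathbf B_{ij}+\pi_{ij})$, so $\sum_jZ_{ij}(\lambda)$ has variance at most $Cb_i^2D\le C\ell$.

Take $\xi$ small relative to $c_1$. By (7), (8) and Chebyshev's inequality, with conditional probability $1-O(1/\ell)$,
$$m_{i\lambda}\ge c_1G_i\qquad\text{for all }R\ge R_0. \tag{11}$$
By Markov's inequality, with probability tending to one, at most $\xi k$ of the retained vertices violate (11).

**Step 4: the certificate is cheap.** Let $y_i=(\lambda_j(\mathbf B_{ij}-\pi_{ij}))_j$, using the bet chosen for $i$ in Step 2. Within a fold, the vectors $y_i$ have conditionally independent entries of variance $O(b_i^2\rho)=O(\ell/n)$. Apply Lemma 7 in each of the $r$ folds. After discarding at most $\xi k$ more vertices, the centered vectors form a matrix of norm $O_P(\sqrt\ell)$. Dividing the rows by margins that satisfy (11) reduces this to $O_P(\ell^{-1/2})$.

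After the same division, the conditional means have entries $O(1/n)$ for $j\notin S$. By (R2), they have entries $O(1/(k\ell))$ for $j\in S$. Their squared Frobenius norm is therefore $O(k/n+\ell^{-2})=O(1/\ell)$.

Thus, with probability tending to one, there is a set $I\subseteq S^*$ with $|S^*\setminus I|\le3\xi k$ such that, simultaneously for all $R\ge R_0$,
$$\sum_{i\in I}w_{i\lambda}w_{i\lambda}^\top\preceq\theta\,\frac\gamma2\,\mathbf I,\qquad\theta=O_P\big(1/(\gamma\ell)\big)=o_P(1). \tag{12}$$

**Step 5: the program selects $I$.** Fix $R\ge R_0$, let $a$ be the optimizer, and put $T_R=\sum_ia_i$. Give each $i\in I$ weight one on its chosen bet, and multiply the weights of all vertices outside $I$ by $1-\theta$. By (12), these new weights are feasible. Optimality gives $\sum_{i\in I}(1-a_i)\le\theta T_R$, and hence
$$|I\setminus\widehat S_R|\le2\theta T_R. \tag{13}$$

Work also on the event $\alpha\bar E\le1/2$, which has probability at least $1-2\alpha$. By (5) and (6), both $T_R$ and $|\widehat S_R|$ are at most $2k+R/2$. At $R=R_0\le k$, inequality (13) gives $|\widehat S_{R_0}|\ge|S^*|-4\xi k\ge R_0$. So $\widehat R\ge R_0$. Also $\widehat R\le|\widehat S|\le2k+\widehat R/2$, so $\widehat R\le4k$ and $T_{\widehat R}\le4k$. Applying (13) at $\widehat R$ gives $|S^*\setminus\widehat S|\le4\xi k$.

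We have shown that $\mathbb E|S^*\setminus\widehat S|\le(2\alpha+10\xi+o(1))k$ for every small $\xi$, which proves the first claim. The second follows from it, Theorem 1 and (1). ∎

### Proof of Theorem 4

The condition on $\sum_i\bar X_i\bar X_i^\top$ gives $J_i^\circ\asymp D\|\Delta_i\|^2$. Also $|S|/k\to1$ in probability.

(a) Fix $i\in V_0$ and condition on $S\setminus\{i\}$, assumed to have size at most $2k$. Let $\mathcal L_i$ be the likelihood ratio of $i\in S$ against $i\notin S$. For $j\notin S$, the probability of the edge $\{i,j\}$ when $i\notin S$ is exactly the time average of its probabilities when $i\in S$. The divergence contributed by that pair is therefore its summand in $J_i^\circ$. Each $j\in S$ contributes $O(\rho\|\Delta_i\|^2)$.

So, given $i\in S$, the variable $\log\mathcal L_i$ has mean at most $(1-\eta+o(1))\ell$. It is a sum of independent terms, with total variance $O(D\|\Delta_i\|^2)=O(\ell)$. By Chebyshev's inequality, $\log\mathcal L_i\le(1-\eta/2)\ell$ with probability $1-o(1)$, uniformly in $i$.

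Put $\varepsilon=k/|V_0|=e^{-\ell+o(\ell)}$. A change of measure shows that, for any event $\mathcal E$ determined by the data,
$$\mathbb P(\mathcal E,\ i\in S)\le\varepsilon e^{(1-\eta/2)\ell}\,\mathbb P(\mathcal E\mid i\notin S)+o(\varepsilon)\le o(1)\,\mathbb P(\mathcal E)+o(\varepsilon).$$
Fix $K$, take $\mathcal E=\{i\in\widehat S,\ |\widehat S|\le Kk\}$, and sum over $i\in V_0$. This gives
$$\mathbb E\big[|\widehat S\cap S|\,;\ |\widehat S|\le Kk\big]=o(k).$$
On the event $|\widehat S|>Kk$, the similarity is at most $|S|/(Kk)$. Hence $\limsup\mathbb E\,\mathrm{sim}(\widehat S,S)\le1/K$ for every $K$.

(b) Condition on $S$, with $|S|/k\to1$. Each $i\in S$ has $J_i=(1-O(k/n))J_i^\circ$. The baseline positions satisfy $\mathbf X^\top\mathbf X\succeq\kappa n\mathbf I/2$ for large $n$, and the displacements are comparable. So $S$ is regular, by the discussion after Definition 3. Theorem 3, applied with $\eta/2$, completes the proof. ∎
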